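\documentclass{article}
\usepackage{times,natbib,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}

\title{Exactly Invariant Kernels and SVMs from a Partially Observed Unitary Group}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classifier trained on randomly transformed copies of its data is usually expected to be only approximately invariant. We show that the max-margin classifier becomes \emph{exactly} invariant after a nearly linear number of random transformations, and we find the order of that number. Let a compact group act on the $D$-dimensional feature space of a unitary kernel. With high probability, one set of $O(D\log^2 D)$ random group elements makes the SVM trained on the augmented data equal to the invariant SVM of Pal and Savvides, for all datasets at once. The same set computes the invariant kernel without error and without knowledge of the group. We construct groups for which $D\log^2D$ is the right order. Hand-picked sets can still need order $D\log D$ elements, even for rotations of colour images on the sphere, whereas exact averaging with fixed weights can need order $D^2$.
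\end{abstract}

\section{Introduction}\label{sec_intro}

A learner that should ignore a group of transformations rarely gets to see the whole group. It sees each sample, or each unlabelled template, under a few transformations that it did not choose. \citet{pal} call this the problem of the \emph{partially observed group}. When the whole group is available, they prove that the SVM with the group-integrated kernel is globally invariant and is a max-margin separator of all transformed data (their Theorem 2.6). When only a subset is available, they settle for partial invariance, under an assumption on supports (their Theorem 5.1). We determine how small a random subset can be if the \emph{global} guarantee is to survive.

\textbf{Prior Art: Approximate invariance. }Invariant kernels by group integration are studied in \citet{haasdonk}, and the virtual support vector method (VSV) is due to \citet{scholkopf}. Replacing the integral by an average over $m$ random elements leaves an error of order $m^{-1/2}$, up to logarithms \citep{mroueh,tw,twj}. For least squares, \citet{kos} contrast this decay with the exact invariance obtained by augmenting along a quadrature rule.

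\textbf{Prior Art: Exact invariance. }\citet{tw} prove that averaging with weights independent of the input needs every element of a finite group once the model is rich enough. Other exact methods need more than transformed samples. \citet{soleymani} impose linear constraints through the matrices of a few group elements, and weighted frames \citep{dym} select elements of a known group as a function of the input. \citet{hlo} bound the number of random points whose convex hull contains a given vector by a constant times the dimension divided by the Tukey depth. For a single orbit this ratio can already be of order $D^2$. To our knowledge, no subquadratic bound was known for a set of transformations that is exact for all data.

\textbf{Prior Art: Sampling of integral norms. }The closest results in technique concern the replacement of an integral norm by a sum. For one subspace of dimension $D$, order $D\log D$ points suffice in $L^1$ \citep{talagrand,daikosov}. \citet{daitem} treat sparse combinations from a finite dictionary in $L^1$, with four logarithms. \citet{bik} reach two logarithms for sparse vectors in $L^2$, matching a lower bound of \citet{blasiok}. \citet{liu} treats low-rank matrices in $L^2$, with six logarithms. Our problem calls for a one-sided $L^1$ estimate over a continuum of subspaces, which these results do not cover.

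\textbf{Motivating Problems. }Pal and Savvides observe that the VSV may weight the transformed copies of a sample differently, while group integration weights them equally. We ask what this freedom is worth.

\textit{\textbf{Problem A: (Exactness from a partial orbit)} Can a small, unstructured set of transformations give exact invariance to the whole group, on every dataset?}

\textit{\textbf{Problem B: (Number of transformations)} How large must such a set be?}

\textbf{Contributions. }Our results are as follows.
\begin{enumerate}
\item For every compact group and every unitary kernel of feature dimension $D$, $O(D\log^2D)$ random transformations give exactly the invariant kernel and the invariant SVM, on all datasets (Theorems~\ref{th_svm} and~\ref{th_upper}).
\item This order is optimal. For an explicit family of groups, $\frac1{36}D\log_2^2D$ random transformations leave a two-point dataset on which every kernel machine built on the augmented data makes an error (Theorem~\ref{th_random}).
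\item No design achieves $O(D)$. Order $D\log D$ is necessary for a family of finite groups and for $SO(3)$ (Theorems~\ref{th_design} and~\ref{th_rot}).
\item Exactly invariant features can be extracted from $O(D\log D)$ random views of an unlabelled template (Theorem~\ref{th_features}).
\end{enumerate}

\textbf{Organization. }Sections~\ref{sec_exact} and~\ref{sec_random} answer Problem A, and Section~\ref{sec_unlabelled} carries the answer over to unlabelled data. Section~\ref{sec_lower} gives the lower bounds for Problem B. The proofs are in the supplementary material.

\section{Exactly Invariant Kernels: When the partial orbit surrounds the group average}\label{sec_exact}

\textbf{Premise:} Let $\cG$ be a closed subgroup of $O(d)$ with Haar probability measure $dg$. Complex unitary groups are included through $\mathbb{C}^d=\R^{2d}$. Let $k(x,y)=\langle\phi(x),\phi(y)\rangle$ be a continuous \emph{unitary} kernel, meaning $k(gx,gy)=k(x,y)$, and let $\cH$ be the closed span of the $\phi(x)$. The rule $g\phi(x)=\phi(gx)$ defines an orthogonal action on $\cH$ \citep[Theorem 2.5]{pal}. The operator $\Psi=\int_\cG g\,dg$ is the orthogonal projection onto the fixed vectors of $\cH$, and $\Psi g=g\Psi=\Psi$. The invariant kernel is
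$$k_\Psi(x,y)=\langle\Psi\phi(x),\Psi\phi(y)\rangle=\langle\phi(x),\Psi\phi(y)\rangle .$$
Unless stated otherwise, $D=\dim\cH$ is finite and at least $2$. Thus $D=d$ for the linear kernel and $D\le\binom{d+r}{r}$ for a polynomial kernel of degree $r$. The observed transformations form a finite nonempty set $\cG_0\subseteq\cG$. The learner receives the points $gx$ for $g\in\cG_0$, but neither $\cG$ nor the matrices $g$. Logarithms without a base are natural.

\begin{definition}[\textit{Exact Set}]
The set $\cG_0$ is \emph{exact at} $v\in\cH$ if $\Psi v\in\conv\{gv:g\in\cG_0\}$. It is \emph{exact} if it is exact at every $v\in\cH$.
\end{definition}

The weights of the convex combination may depend on $v$. By \emph{fixed weights} we mean real numbers $c_g$ with $\sum_{g\in\cG_0}c_g\,g=\Psi$ on $\cH$, that is, a quadrature rule. Carath\'eodory's theorem gives fixed weights on some set of at most $D^2+1$ elements. The weights that depend on $v$ can be found from kernel values alone.

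\begin{lemma}\label{lem_pool}
(Least-Norm Pooling) Let $P(v)$ be the point of least norm in $\conv(\cG_0v)$, where $\cH$ may be infinite-dimensional. Then $P(v)$ is the point of this hull closest to $\Psi v$, and $P(v)-\Psi v$ is orthogonal to all fixed vectors. In particular, suppose $\cG_0$ is exact at $\phi(y)$, and let $\alpha$ minimize $\sum_{g,g'\in\cG_0}\alpha_g\alpha_{g'}k(gy,g'y)$ over probability vectors. Then
$$k_\Psi(x,y)=\sum_{g\in\cG_0}\alpha_g\,k(x,gy)\qquad\text{for all }x.$$
\end{lemma}

\subsection{Invariant SVM: Exact Recovery Through Partial Augmentation}

An SVM does not need the pooling step. Let $\cX=\{(x_i,y_i)\}_{i=1}^N$ with $y_i=\pm1$, and let $\cX_{\cG_0}$ and $\cX_\cG$ be its augmentations by $\cG_0$ and $\cG$. Let $\ell$ be the hinge loss $(1-u)_+$, or the hard-margin loss, which is $0$ for $u\ge1$ and $+\infty$ otherwise. For $\lambda>0$ put
\begin{align*}
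F_0(w,b)&=\frac\lambda2\|w\|^2+\frac1N\sum_i\max_{g\in\cG_0}\ell\big(y_i(\langle w,\phi(gx_i)\rangle+b)\big),\\
F_\Psi(w,b)&=\frac\lambda2\|w\|^2+\frac1N\sum_i\ell\big(y_i(\langle w,\Psi\phi(x_i)\rangle+b)\big).
\end{align*}
With the hard-margin loss, $F_0$ is the ordinary SVM on $\cX_{\cG_0}$. With the hinge loss, the copies of a sample share one slack variable, as in \citet{teo}. The objective $F_\Psi$ is the primal form of the invariant SVM of Pal and Savvides.

\begin{theorem}\label{th_svm}
(Exact Generalization) If $\cG_0$ is exact, then on every dataset $F_0$ and $F_\Psi$ have the same infimum. When it is finite they have the same minimizers, and these satisfy $w=\Psi w$. In particular, $\cX_{\cG_0}$ is separable in $\cH$ if and only if $\cX_\cG$ is, and the max-margin separators coincide.

Conversely, if $k$ is linear and $\cG_0$ is not exact, there is a two-point dataset for which $\cX_{\cG_0}$ is separable but has no invariant separator.
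\end{theorem}

For the linear kernel, exactness is therefore necessary as well as sufficient. It remains to find out how large an exact set is.

\section{Exactly Invariant Kernels: When the group $\cG$ is observed through \textit{random} transformations}\label{sec_random}

\begin{theorem}\label{th_upper}
(Random Sets are Exact) There is an absolute constant $C$ with the following property. Let $\cG_0$ consist of $m$ independent Haar-distributed elements of $\cG$.
\begin{enumerate}
\item[(a)] If $m\ge CD\log^2D$, then $\cG_0$ is exact with probability at least $1-e^{-m/(1000D)}$.
\item[(b)] If $v\in\cH$ is fixed in advance and $m\ge CD\log D$, then $\cG_0$ is exact at $v$ with probability at least $1-e^{-m/(1000D)}$.
\end{enumerate}
\end{theorem}

Part (a) is the main result. \textit{The bound does not depend on the group, the margin or the number of training samples, and the data may be chosen after the transformations.} Part (b) is what the single-subspace results of Section~\ref{sec_intro} lead one to expect. Its order is optimal: cyclic shifts of $\R^D$ are exact at a basis vector only when all $D$ shifts have been drawn.

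The proof starts from a dual description. We call $f(g)=\langle w,gv\rangle$ a \emph{coefficient} of $v$.

\begin{lemma}\label{lem_sign}
(Sign Change) The set $\cG_0$ is exact at $v$ if and only if no coefficient $f$ of $v$ with $\int_\cG f\,dg=0$ is negative on all of $\cG_0$.
\end{lemma}

\textbf{Where the two logarithms come from. }We must hit the set $\{f>0\}$ for every nonzero coefficient $f$ of mean zero. There are $2D$ parameters and the set can have measure $1/D$, so counting parameters gives nothing better than $D^2$. We instead encode $f$ by the mistakes of a matrix perceptron, in the manner of \citet{zhang}. One logarithm enters the number of mistakes, and the other is the cost of naming a mistake. The use of level sets follows \citet{blm} and \citet{haviv}. The auxiliary sample and the passage from $L^2$ entropy to that of a weaker norm follow \citet{daitem}. Summing over the levels would normally cost a third logarithm. We avoid it by charging level $s$ only for the mean of $\psi(f/s)$, where $\psi(u)=\min(u^2,|u|^{1/2})$. These charges integrate to three times the $L^1$ norm of $f$.

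\textbf{The RBF kernel. }When $\cH$ is infinite-dimensional, Theorem~\ref{th_upper} can be applied to a truncation. For fixed $d$, the following result reaches error $\varepsilon$ with a number of random transformations that is polynomial in $\log(1/\varepsilon)$.

\begin{theorem}\label{th_rbf}
(RBF Kernel) Let $k(x,y)=e^{-\|x-y\|^2/2}$ on the unit sphere of $\R^d$. Let $r\ge1$, $D=\binom{d+r}{r}$, and let $\cG_0$ be as in Theorem~\ref{th_upper}(a). With probability at least $1-e^{-m/(1000D)}$,
$$\big|\langle P(\phi(x)),P(\phi(y))\rangle-k_\Psi(x,y)\big|\le\frac1{(r+1)!}\qquad\text{for all }x,y.$$
\end{theorem}

\section{Exactly Invariant Kernel Features: When the transformations are observed \textit{only} on unlabelled data}\label{sec_unlabelled}

Pal and Savvides also ask for invariance when no labelled sample can be transformed. Their Theorem 3.1 achieves it from the full orbits of unlabelled templates. Partial orbits suffice.

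Fix templates $t_1,\dots,t_K$. Suppose each is seen under $m$ independent Haar-distributed transformations, which may or may not be shared between templates. Let $\omega_j$ be the least-norm point in the convex hull of the observed $\phi(gt_j)$, and put
$$\Upsilon(x)=\big(\langle\phi(x),\omega_j\rangle\big)_{j\le K},\qquad \Gamma=\big(\langle\omega_i,\omega_j\rangle\big)_{i,j\le K},\qquad\widetilde k(x,y)=\Upsilon(x)^T\Gamma^+\Upsilon(y),$$
where $\Gamma^+$ is the pseudo-inverse. All of these are computed from kernel values.

\begin{theorem}\label{th_features}
(Global Invariance from Partial Orbits) There is an absolute constant $C'$ such that, for $0<\delta<1$ and $m\ge C'D\log(DK/\delta)$, the following holds with probability at least $1-\delta$. The feature $\Upsilon$ satisfies $\Upsilon(gx)=\Upsilon(x)$ for all $x$ and all $g\in\cG$. The kernel $\widetilde k$ is positive semi-definite, and $\widetilde k(x,y)=k_\Psi(x,y)$ whenever $\Psi\phi(x)$ lies in the span of the $\Psi\phi(t_j)$.
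\end{theorem}

The last condition is implied by the hypothesis of their Theorem 3.1, namely that $\phi(x)$ lies in the span of the $\phi(t_j)$.

\section{Limits to Exact Invariance: When too little of the group $\cG$ is observed}\label{sec_lower}

Throughout this section the kernel is linear, so $\cH=\R^D$. Our first two lower bounds establish a failure stronger than inexactness.

\begin{definition}[\textit{Blind Spot}]
The set $\cG_0$ has a \emph{blind spot} if there are a unit vector $x$ and an element $a\in\cG$ such that $\Psi x\ne0$ and $\langle ax,gx\rangle=0$ for all $g\in\cG_0$.
\end{definition}

Since $\langle ax,\Psi x\rangle=\|\Psi x\|^2>0$, the vector $\Psi x$ is then outside even the linear span of $\cG_0x$. Now take $\cX=\{(x,+1),(-x,-1)\}$. The vector $\Psi x$ separates $\cX_\cG$. But the oppositely labelled points $\pm ax$ both have kernel value zero against all of $\cX_{\cG_0}$. \textit{Every classifier that sees a test point only through these kernel values misclassifies one of them.} This does not apply to a learner that holds the matrices $g$ and can compose them.

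\subsection{Many Orthonormal Orbits in One Space}

Let $q=2^n$ with $n\ge2$, and let $\cG$ be the group of maps $u\mapsto\alpha u+\beta$ of the field $\F_q$, with $\alpha\ne0$. It has order $q(q-1)$. Its translations form a normal subgroup $T\cong\F_2^n$.

\begin{lemma}\label{lem_cosets}
(Common Representation) Let $1\le s\le n$ and $D=2^s(q-1)$. There is a faithful orthogonal action of $\cG$ on $\R^D$ in which \emph{every} subspace $H\le T$ of codimension $s$ has a unit vector $x_H$ with
$$\langle gx_H,g'x_H\rangle=\begin{cases}1&\text{if }gH=g'H,\\0&\text{otherwise.}\end{cases}$$
If $\cG_0$ misses a left coset of any such $H$, then it has a blind spot.
\end{lemma}

The subgroups $H$ are almost conjugate in the sense of \citet{gassmann}. Large families of such subgroups were used by \citet{bgg} to build isospectral surfaces. Here they place $\exp(\Omega(\log^2D))$ coupon-collector problems in one space of dimension $D$. We show that one of these problems remains unfinished by adapting the second-moment argument of \citet{blasiok}.

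\begin{theorem}\label{th_random}
(Lower Bound for Random Sets) Take $n=2s$ in Lemma~\ref{lem_cosets}. Let $\cG_0$ consist of the identity and $m\le\frac1{36}D\log_2^2D$ independent uniform elements. Then $\cG_0$ has a blind spot with probability tending to $1$ as $s\to\infty$.
\end{theorem}

\begin{theorem}\label{th_design}
(Lower Bound for Arbitrary Sets) Take $s=1$ in Lemma~\ref{lem_cosets}. Every $\cG_0$ with fewer than $\frac12D\log_2D$ elements has a blind spot. Fixed weights exist only for $\cG_0=\cG$, and $|\cG|>D^2/4$.
\end{theorem}

The statement on fixed weights is an instance of the obstruction found by \citet{tw}. In the same example, Theorem~\ref{th_upper} gives an exactly invariant SVM from $O(|\cG|^{1/2}\log^2|\cG|)$ elements.

In both theorems consecutive values of $D$ differ by a bounded factor. Adding coordinates on which $\cG$ acts trivially extends the bounds to all large $D$, with smaller constants. Table~\ref{tab} collects the outcome.

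\begin{table}[t]
\centering\small
\caption{Number of transformations needed to recover $\Psi v$ exactly, in the worst case over compact groups acting in dimension $D$.}\label{tab}
\begin{tabular}{|l|l|l||c|}
\hline
Weights & Transformations & Vectors $v$ & Number\\
\hline
fixed & best choice & all & $\Theta(D^2)$\\
depend on $v$ & random & all & $\Theta(D\log^2D)$\\
depend on $v$ & random & one, fixed in advance & $\Theta(D\log D)$\\
depend on $v$ & best choice & all & $\Omega(D\log D)$ and $O(D\log^2D)$\\
\hline
\end{tabular}
\end{table}

\subsection{Rotations of Colour Images on the Sphere}

The superlinear cost also occurs for a familiar connected group.

\begin{theorem}\label{th_rot}
(Rotations) Let $SO(3)$ act on three-channel functions on $S^2$ whose spherical harmonics have degree at most $r$, so that $D=3(r+1)^2$. There is an absolute $c>0$ such that, for large $r$, every exact set has at least $c\,r^2\log r$ elements, and every set carrying fixed weights has at least $c\,r^3$ elements.
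\end{theorem}

The second bound is the classical one for quadrature. By Theorem~\ref{th_upper}, $O(r^2\log^2r)$ random rotations are exact.

\textbf{The remaining gap. }We do not determine the order in the last row of Table~\ref{tab}. It is tied to a problem in finite geometry. Let $b(n,s)$ be the least size of a subset of $\F_2^n$ that meets every affine subspace of codimension $s$. The bounds in \citet{bishnoi} place $b(2s,s)$ between orders $s2^s$ and $s^22^s$. By Lemma~\ref{lem_cosets}, an exact set contains such a subset in each of the $q-1$ cosets of $T$. Hence a general upper bound $O(D\log D)$ would imply $b(2s,s)=\Theta(s2^s)$.

\section{Conclusion}

A partially observed group need not give only partial invariance. If the transformed copies of a sample may carry unequal weights, as they do in an SVM, then $O(D\log^2D)$ random transformations restore the guarantee that Pal and Savvides obtain from the whole group. No smaller order works for all groups, and in the worst case a careful choice of transformations saves at most one logarithm.

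\newpage
\section{Supplementary Material}

\subsection{Proof of Lemma~\ref{lem_pool}}
\begin{proof}
Every $u\in\conv(\cG_0v)$ has $\Psi u=\Psi v$. Hence $u-\Psi v$ is orthogonal to the fixed vectors, and $\|u\|^2=\|\Psi v\|^2+\|u-\Psi v\|^2$. This proves the claims on $P(v)$. The quadratic form in the statement is $\|\sum_g\alpha_g\phi(gy)\|^2$. Under exactness its minimizers therefore satisfy $\sum_g\alpha_g\phi(gy)=\Psi\phi(y)$, and we take the inner product with $\phi(x)$.
\end{proof}

\subsection{Proof of Theorem~\ref{th_svm}}
\begin{proof}
By exactness and the convexity of $\ell$, we have $F_0\ge F_\Psi$. The two objectives agree when $w=\Psi w$. Since $\Psi$ is an orthogonal projection,
$$F_0(w,b)\ge F_\Psi(w,b)=F_\Psi(\Psi w,b)+\tfrac\lambda2\|w-\Psi w\|^2=F_0(\Psi w,b)+\tfrac\lambda2\|w-\Psi w\|^2 .$$
So each objective, where finite, strictly decreases when a non-invariant $w$ is replaced by $\Psi w$. Both problems thus reduce to the same problem over invariant $w$. The objective that takes the maximum over all of $\cG$ is at least $F_0$ and agrees with it on invariant $w$, so it reduces to that problem too.

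For the converse, suppose $\cG_0$ is not exact at $v$. Then $v\ne\Psi v$. Put $x=(v-\Psi v)/\|v-\Psi v\|$ and $\cX=\{(x,+1),(-x,-1)\}$. As $0\notin\conv(\cG_0x)$, a hyperplane through the origin separates $\cX_{\cG_0}$. An invariant $w$ has $\langle w,\pm x\rangle=\langle w,\pm\Psi x\rangle=0$, so it does not separate for any bias.
\end{proof}

\subsection{Proof of Lemma~\ref{lem_sign}}
\begin{proof}
If $\Psi v=\sum_{g\in\cG_0}\alpha_g\,gv$ is a convex combination, then $\sum_g\alpha_gf(g)=\int f\,dg$ for every coefficient $f$ of $v$. So a coefficient of mean zero is not negative on all of $\cG_0$. If $\Psi v\notin\conv(\cG_0v)$, choose $w$ with $\langle w,gv-\Psi v\rangle<0$ on $\cG_0$. This function equals $\langle w-\Psi w,gv\rangle$, a coefficient of $v$ with mean zero.
\end{proof}

\subsection{Proof of Theorem~\ref{th_upper}}

We prove both parts together. In case (a), let $\cF$ be the set of all coefficients of all vectors, and let $L=10\log D$. In case (b), let $\cF$ be the set of coefficients of the given $v$, and let $L=1$. In both cases $\cF$ is closed under multiplication by real numbers. We write $\|\cdot\|_2$ for the $L^2$ norm with respect to Haar measure. Four lemmas prepare the argument.

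\begin{lemma}\label{lem_white}
(Whitening) Let $\cG$ act diagonally on $\cH\oplus\cH$. Every $h\in\cF-\cF$ can be written as $h(g)=\langle w',gv'\rangle$ with $w',v'\in\cH\oplus\cH$, $\|w'\|=\|h\|_2$ and $\|v'\|^2\le2D$. In case (b), one $v'$ serves for all $h$. In particular $\sup|h|\le\sqrt{2D}\,\|h\|_2$.
\end{lemma}
\begin{proof}
A difference of two coefficients has the form $h(g)=\langle\bar w,g\bar v\rangle$ with $\bar w,\bar v\in\cH\oplus\cH$. In case (b) we can take $\bar v=(v,0)$. The positive semi-definite operator $S=\int(g\bar v)(g\bar v)^Tdg$ commutes with $\cG$. Its range is the span of the orbit of $\bar v$, and so contains $\bar v$. Put $w'=S^{1/2}\bar w$ and $v'=(S^+)^{1/2}\bar v$. Then $\langle w',gv'\rangle=h(g)$ and $\|w'\|^2=\langle\bar w,S\bar w\rangle=\|h\|_2^2$. Finally,
$$\|v'\|^2=\langle\bar v,S^+\bar v\rangle=\int\langle g\bar v,S^+g\bar v\rangle\,dg=\tr(S^+S)\le2D.\qedhere$$
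\end{proof}

For a list $\Lambda=(g_1,\dots,g_M)$ of group elements, write $\|h\|_\Lambda=\max_i|h(g_i)|$.

\begin{lemma}\label{lem_cover}
(Covering) For $\rho,\eta>0$, the set $\{h\in\cF-\cF:\|h\|_2\le\rho\}$ is covered by at most $(2M+1)^{2DL\rho^2/\eta^2}$ balls of radius $\eta$ for $\|\cdot\|_\Lambda$.
\end{lemma}
\begin{proof}
We first find a normed space $Z$, points $U_1,\dots,U_M\in Z$ and a map $J:Z\to Z^*$ such that
\begin{equation}\label{eq_smooth}
\|z+\theta U_i\|^2\le\|z\|^2+2\theta\langle J(z),U_i\rangle+L\theta^2\qquad(z\in Z,\ \theta\in\R),
\end{equation}
and such that each $h\in\cF-\cF$ satisfies $h(g_i)=\langle a,U_i\rangle$ for some $a\in Z^*$ with $\|a\|_*\le\sqrt{2D}\|h\|_2$.

In case (b), take the Euclidean space $Z=\cH\oplus\cH$, with $U_i=g_iv'/\sqrt{2D}$, $J(z)=z$ and $a=\sqrt{2D}\,w'$.

In case (a), let $Z$ be the operators on $\cH$, with the trace pairing and the Schatten norm of even order $p=2\lceil\log D\rceil$. Let $U_i=g_i$, so that $\|U_i\|^2=D^{2/p}\le e$. Write $w'=(w'_1,w'_2)$ and $v'=(v'_1,v'_2)$, and take $a=w'_1v_1'^T+w'_2v_2'^T$. The dual norm of $a$ is at most its trace norm, which is at most $\|w'\|\|v'\|$. Let $J$ be the gradient of $\frac12\|\cdot\|^2$. Then \eqref{eq_smooth} is the smoothness of Schatten norms \citep{bcl}, which for even $p$ can be checked directly. Put $z_\theta=z+\theta U_i$ and $\tau(\theta)=\tr[(z_\theta^Tz_\theta)^{p/2}]=\|z_\theta\|^p$. The derivative $\tau''$ is a sum of $p(p-1)$ traces, each at most $\|z_\theta\|^{p-2}\|U_i\|^2$ by H\"older's inequality. If $z_\theta$ never vanishes, then
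$$(\tau^{2/p})''\le\tfrac2p\,\tau^{2/p-1}\tau''\le2(p-1)e\le2L,$$
and Taylor's theorem gives \eqref{eq_smooth}. If $z_{\theta_0}=0$, then $\|z_\theta\|^2=(\theta-\theta_0)^2\|U_i\|^2$, and the same conclusion holds.

Now divide $h$, $a$ and $\eta$ by $\sqrt{2D}\rho$, so that $\|a\|_*\le1$ and the radius is $\gamma=\eta/(\sqrt{2D}\rho)$. Start from $z=0$. As long as there are an index $i$ and a sign $\sigma$ with $\sigma\langle a-J(z),U_i\rangle>\gamma$, replace $z$ by $z+\sigma(\gamma/L)U_i$. The potential $\|z\|^2-2\langle a,z\rangle$ starts at $0$ and is never below $-1$. By \eqref{eq_smooth}, each step lowers it by more than $2\gamma^2/L-\gamma^2/L=\gamma^2/L$. So the process stops after at most $\lfloor L/\gamma^2\rfloor$ steps, and then $|\langle a-J(z),U_i\rangle|\le\gamma$ for all $i$. The final $z$ is determined by the sequence of pairs $(i,\sigma)$. There are at most $(2M+1)^{\lfloor L/\gamma^2\rfloor}$ such sequences.
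\end{proof}

Let $\nu$ be the uniform probability measure on the indices of $\Lambda$, and write $\nu(h)=\frac1M\sum_ih(g_i)$. Call $\Lambda$ \emph{good} if
\begin{align}
\|h\|_2^2&\le2\nu(h^2)&&\text{for all }h\in\cF-\cF,\label{eq_good1}\\
\nu(f_+)&\ge\tfrac14\nu(|f|)&&\text{for all }f\in\cF\text{ with }\textstyle\int f\,dg=0.\label{eq_good2}
\end{align}

\begin{lemma}\label{lem_aux}
(Auxiliary Sample) A list of $M=256D^9m$ independent Haar-distributed elements is good with probability at least $1-4D^4e^{-m}$.
\end{lemma}
\begin{proof}
Let $W$ be the span of the constants and the matrix entries of the action on $\cH$. Its dimension $n$ is at most $D^2+1$, so $n^2\le2D^4$. Let $e_1,\dots,e_n$ be an orthonormal basis. Since $W$ is translation invariant, $\sum_je_j^2$ is constant, and hence equal to $n$. Thus $|e_ie_j|\le n$.

Put $\varepsilon=(32D)^{-1/2}$. By Hoeffding's inequality, $|\nu(e_ie_j)-\delta_{ij}|\le\varepsilon/n$ for all $i,j$, except with probability at most $2n^2\exp(-M\varepsilon^2/(2n^4))\le4D^4e^{-m}$. In that case
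$$\Big|\nu(hh')-\int hh'\,dg\Big|\le\varepsilon\|h\|_2\|h'\|_2\qquad(h,h'\in W).$$
Taking $h'=h$ gives \eqref{eq_good1}. For $f\in\cF$, Lemma~\ref{lem_white} then gives $\|f\|_2^2\le2\nu(f^2)\le2\sqrt{2D}\|f\|_2\,\nu(|f|)$. If $f$ has mean zero, taking $h=f$ and $h'=1$ gives $|\nu(f)|\le\varepsilon\|f\|_2\le\frac12\nu(|f|)$. Since $f_+=(|f|+f)/2$, we obtain \eqref{eq_good2}.
\end{proof}

Let $\psi(u)=\min(u^2,|u|^{1/2})$ and $Q(f)=\nu(\psi(f))$. The function $\psi$ increases with $|u|$ and satisfies $\psi(2u)\le4\psi(u)$. We use three elementary facts:
\begin{gather}
\psi(u-u')\le4\psi(u)+4\psi(u'),\label{eq_psi1}\\
u^2\le R^{3/2}\psi(u)\quad\text{if }|u|\le R\text{ and }R\ge1,\label{eq_psi2}\\
\int_0^\infty\psi(u/s)\,ds=3|u|.\label{eq_psi3}
\end{gather}
Put $B=DL\log(2M+1)$.

\begin{lemma}\label{lem_entropy}
(Entropy) If $\Lambda$ is good and $t>0$, then $\cF_t=\{f\in\cF:Q(f)\le t\}$ can be partitioned into at most $\exp(1250Bt)$ cells of $\|\cdot\|_\Lambda$-diameter at most $1$.
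\end{lemma}
\begin{proof}
Let $\mathcal K\subseteq\cF_t$ have diameter at most $R$, where $R\ge1$, and fix $f_0\in\mathcal K$. For $f\in\mathcal K$ and $h=f-f_0$, inequalities \eqref{eq_good1}, \eqref{eq_psi2} and \eqref{eq_psi1} give
$$\|h\|_2^2\le2\nu(h^2)\le2R^{3/2}Q(h)\le16R^{3/2}t .$$
Apply Lemma~\ref{lem_cover} with $\eta=R/4$. It splits $\mathcal K$ into at most $\exp(512BtR^{-1/2})$ parts of diameter at most $R/2$.

The set $\cF_t$ has finite diameter, because $\psi(f(g_i))\le Mt$ for each $i$. Start from a power of two that exceeds both this diameter and $1$, and split repeatedly down to diameter $1$. The logarithm of the number of cells is at most $512Bt\sum_{j\ge1}2^{-j/2}\le1250Bt$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th_upper}]
Draw $\Lambda$ as in Lemma~\ref{lem_aux}. Independently, draw a uniformly random set $I$ of $m$ indices, and let $\cG_0=\{g_i:i\in I\}$. This set has the required distribution.

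Since $m\ge D\ge2$, we have $\log(2M+1)\le20\log m$. The function $m/\log m$ increases for $m\ge3$. So, for $C$ large enough, the hypothesis on $m$ implies in both cases that
\begin{equation}\label{eq_m}
m\ge5\cdot10^5\,B .
\end{equation}

\emph{Step 1: a union bound.} Condition on a good $\Lambda$. For $j\ge1$ let $t_j=2^j/(4D)$, and partition $\cF_{t_j}$ by Lemma~\ref{lem_entropy}. In each cell choose a function $f'$, and attach to the cell the set $E=\{i:f'(g_i)>2\}$. The set $I$ misses $E$ with probability at most $e^{-m\nu(E)}$. Let $\mathcal E$ be the event that, for every $j$, the set $I$ meets every attached set $E$ of level $j$ with $\nu(E)\ge t_j/200$. By \eqref{eq_m}, the probability that $\mathcal E$ fails is at most
$$\sum_{j\ge1}\exp\Big(1250Bt_j-\frac{mt_j}{200}\Big)\le\sum_{j\ge1}\exp\Big(-\frac{2^jm}{1600D}\Big)\le2e^{-m/(800D)} .$$

\emph{Step 2: one level.} Assume $\mathcal E$. We claim that every $f\in\cF$ with $f\le0$ on $\cG_0$ satisfies
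\begin{equation}\label{eq_level}
\nu\{f>3\}\le Q(f)/100 .
\end{equation}
This is clear if $R=\|f\|_\Lambda$ is at most $3$. Otherwise Lemma~\ref{lem_white}, \eqref{eq_good1} and \eqref{eq_psi2} give $R^2\le2D\|f\|_2^2\le4DR^{3/2}Q(f)$, so $Q(f)>1/(4D)$. Choose $j\ge1$ with $t_j/2<Q(f)\le t_j$, and let $E$ be attached to the cell of $f$ in $\cF_{t_j}$. The cell has diameter at most $1$, so on $\Lambda$
$$\{f>3\}\subseteq E\subseteq\{f>1\}.$$
The second inclusion shows that $I$ misses $E$. Hence $\nu(E)<t_j/200<Q(f)/100$, and the first inclusion gives \eqref{eq_level}.

\emph{Step 3: all levels.} Apply \eqref{eq_level} to $f/s$ and integrate over $s>0$. By \eqref{eq_psi3},
$$\frac13\nu(f_+)=\int_0^\infty\nu\{f>3s\}\,ds\le\frac1{100}\int_0^\infty Q(f/s)\,ds=\frac3{100}\nu(|f|).$$
If $f$ also has mean zero, then \eqref{eq_good2} gives $\frac14\nu(|f|)\le\frac9{100}\nu(|f|)$. So $f$ vanishes on $\Lambda$, and in particular it is not negative on $\cG_0$. By Lemma~\ref{lem_sign}, $\cG_0$ is exact in case (a), and exact at $v$ in case (b).

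The total probability of failure is at most $4D^4e^{-m}+2e^{-m/(800D)}$. For $C$ large enough this is below $e^{-m/(1000D)}$.
\end{proof}

\subsection{Proof of Theorem~\ref{th_rbf}}
\begin{proof}
On the sphere $k(x,y)=e^{\langle x,y\rangle-1}$, so we may take $\phi(x)=e^{-1/2}\bigoplus_{j\ge0}x^{\otimes j}/\sqrt{j!}$. The symmetric tensors of order at most $r$ form an invariant space of dimension $D$. With the stated probability, $\cG_0$ is exact on this space.

Write $\phi(x)=v+u$, where $v$ collects the orders $j\le r$. Then $\|u\|^2=e^{-1}\sum_{j>r}1/j!\le1/(r+1)!$. Choose convex weights with $\sum_g\alpha_g\,gv=\Psi v$. By Lemma~\ref{lem_pool}, the error $\Delta_x=P(\phi(x))-\Psi\phi(x)$ satisfies
$$\|\Delta_x\|\le\Big\|\sum_g\alpha_g\,g\phi(x)-\Psi\phi(x)\Big\|=\Big\|\sum_g\alpha_g\,g(u-\Psi u)\Big\|\le\|u\| .$$
Both $\Delta_x$ and $\Delta_y$ are orthogonal to the fixed vectors, so the difference of the two kernels is $\langle\Delta_x,\Delta_y\rangle$. The Cauchy--Schwarz inequality finishes the proof.
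\end{proof}

\subsection{Proof of Theorem~\ref{th_features}}
\begin{proof}
By Theorem~\ref{th_upper}(b) and Lemma~\ref{lem_pool}, $\omega_j=\Psi\phi(t_j)$ for all $j$, except with probability at most $Ke^{-m/(1000D)}\le\delta$. Each $\omega_j$ is then fixed by $\cG$, so $\Upsilon$ is invariant. Let $\Pi$ be the orthogonal projection onto the span of the $\omega_j$. Then $\widetilde k(x,y)=\langle\Pi\phi(x),\phi(y)\rangle$, which is positive semi-definite. Since $\Pi=\Pi\Psi$, we have $\Pi\phi(x)=\Psi\phi(x)$ whenever $\Psi\phi(x)$ lies in that span.
\end{proof}

\subsection{Proof of Lemma~\ref{lem_cosets}}
\begin{proof}
Let $H\le T$ have codimension $s$. It has index $D$ in $\cG$. The character of the permutation representation on its left cosets is
$$\chi_H(g)=\frac{|\{a\in\cG:a^{-1}ga\in H\}|}{|H|}.$$
This equals $D$ at the identity and $0$ outside $T$. If $g$ is a nonzero translation, then $a^{-1}ga$ runs over all nonzero translations, $q$ times each, so $\chi_H(g)=q(|H|-1)/|H|<D$. Thus the representation is faithful and its character depends only on $s$. Real orthogonal representations with equal characters are orthogonally equivalent. So we may identify all of them with one action on $\R^D$, and let $x_H$ be the image of the basis vector of the coset $H$. This gives the stated inner products.

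In particular $\langle x_H,\Psi x_H\rangle=1/D$, so $\Psi x_H\ne0$. If $\cG_0$ misses $aH$, then $ax_H$ is orthogonal to $gx_H$ for all $g\in\cG_0$.
\end{proof}

\subsection{Proof of Theorem~\ref{th_random}}
\begin{proof}
Since $D<2^{3s}$, we have $m\le Ds^2/4$. Assume $s\ge6$. Write $T=\F_2^s\times\F_2^s$. For an $s\times s$ matrix $A$ over $\F_2$, let $H_A=\{(u,Au):u\in\F_2^s\}$, a subspace of codimension $s$. Fix $a\notin T$, so that no coset $aH_A$ contains the identity. Let $Y$ be the number of $A$ for which $\cG_0$ misses $aH_A$. By Lemma~\ref{lem_cosets}, it suffices to show that $\Pr(Y>0)\to1$.

Each coset $aH_A$ has measure $1/D$. If $j=\dim\ker(A-A')$, then $aH_A\cap aH_{A'}$ has measure $2^{j-s}/D$. The probability of missing both cosets, divided by the product of the two separate probabilities, is
$$\left(\frac{1-2/D+2^{j-s}/D}{(1-1/D)^2}\right)^m\le\left(1+\frac{2\cdot2^{j-s}}{D}\right)^m\le\exp\big(\tfrac12s^22^{j-s}\big).$$
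Let $p_j$ be the probability that a uniform $s\times s$ matrix has a kernel of dimension $j$. There are at most $4\cdot2^{j(s-j)}$ subspaces of $\F_2^s$ of dimension $j$, and each lies in the kernel with probability $2^{-sj}$. Hence $p_j\le4\cdot2^{-j^2}$. The sequence $j^22^{-j}$ decreases for $j\ge3$, so $s^22^{j-s}\le j^2$ when $s/2<j\le s$. Splitting the sum at $s/2$ gives
$$\frac{\mathbb EY^2}{(\mathbb EY)^2}\le\sum_{j=0}^sp_j\exp\big(\tfrac12s^22^{j-s}\big)\le\exp\big(\tfrac12s^22^{-s/2}\big)+4\sum_{j>s/2}e^{-(\log2-1/2)j^2}.$$
The right side tends to $1$, because $\log2>1/2$. Finally, $\Pr(Y>0)\ge(\mathbb EY)^2/\mathbb EY^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{th_design}}
\begin{proof}
Here $D=2(q-1)<2^{n+1}$. Each of the $D/2$ cosets of $T$ is an affine space of dimension $n$ over $\F_2$. Its affine hyperplanes are left cosets of subspaces $H\le T$ of codimension $1$. If $|\cG_0|<\frac12D\log_2D$, some coset of $T$ contains at most $n$ points of $\cG_0$. These points lie in one hyperplane, and so miss the complementary hyperplane. Lemma~\ref{lem_cosets} gives a blind spot.

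Now suppose $\sum_gc_g\,g=\Psi$, with $c_g=0$ outside $\cG_0$. Apply both sides to $x_H$ and take the inner product with $ax_H$. This gives $\sum_{g\in aH}c_g=1/D$ for every $a$ and every $H$ of codimension $1$. On each coset of $T$, the function $c$ is therefore orthogonal to all nontrivial characters of $\F_2^n$ and has sum $2/D$. It is thus a nonzero constant. Hence $\cG_0=\cG$, and $|\cG|=q(q-1)>D^2/4$.
\end{proof}

\subsection{Proof of Theorem~\ref{th_rot}}
\begin{proof}
Let $\pi_l$ be the real irreducible representation of $SO(3)$ of dimension $2l+1$. The space $\cH$ consists of three copies of each $\pi_l$ with $l\le r$. Say that a function on $SO(3)$ has \emph{degree at most} $r$ if it equals $\sum_{l\le r}\tr(\pi_l(g)A_l)$ for some matrices $A_l$. These matrices are unique, and they are real when the function is real. If they are real and have rank at most $3$, the function is a coefficient of a vector of $\cH$.

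Write $SO(3)=SU(2)/\{\pm1\}$, and let $(\alpha,\beta)$ be the first row of an element of $SU(2)$. We use two standard facts. Even polynomials of total degree at most $2r$ in $\alpha,\beta,\bar\alpha,\bar\beta$ are functions of degree at most $r$. Under Haar measure, $u=|\beta|^2$ is uniform on $[0,1]$, and $\arg\alpha$ is uniform and independent of $u$.

\emph{Step 1: test functions.} Let $n=\lfloor r/4\rfloor\ge300$. With $u=\sin^2\theta$, the Fej\'er kernel $F(u)=\sin^2(n\theta)/\sin^2\theta$ is a polynomial of degree $n-1$ in $u$. It satisfies $0\le F\le\min(n^2,1/u)$, and $F\ge4n^2/\pi^2$ for $u\le n^{-2}$. Hence
$$\int_0^1F^3\,du\ge\frac{n^4}{16},\qquad\int_0^1uF^3\,du\le\frac{3n^2}2 .$$
For $1\le j\le n$ define
$$f_j=F(u)^3\Big(1-\frac{n^2u}{25}-\alpha^{2j}-\bar\alpha^{2j}\Big).$$
This function has degree at most $4n\le r$, and $\int f_j\,dg\ge n^4(\frac1{16}-\frac3{50})>0$.

Right multiplication by a diagonal element of $SU(2)$ preserves $u$ and multiplies $\alpha$ by a phase. So $f_j$ is a sum of three functions $\varphi$, each satisfying $\varphi(gt)=\chi(t)\varphi(g)$ for a character $\chi$ of the diagonal circle. The matrices of such a $\varphi$ satisfy $\pi_l(t)A_l=\chi(t)A_l$. The complex weight spaces of $\pi_l$ have dimension at most $1$, so these matrices have rank at most $1$. The matrices of $f_j$ therefore have rank at most $3$. Thus $f_j$ and all its left translates are coefficients.

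\emph{Step 2: exact sets.} Suppose $|\cG_0|\le\frac1{75}n^2\log_8n$. The tube $\{u\le75/n^2\}$ has measure $75/n^2$, and every $f_j$ is nonpositive outside it. By averaging, there is $a\in SO(3)$ such that at most $\log_8n$ points of $a\cG_0$ lie in the tube. Dirichlet's simultaneous approximation theorem gives $1\le j\le n$ such that, at each of these points, $\arg\alpha^{2j}$ is within $\pi/4$ of $2\pi\mathbb Z$. In the tube we also have $|\alpha^{2j}|=(1-u)^j\ge1-75/n\ge3/4$. So $\alpha^{2j}+\bar\alpha^{2j}\ge\frac34\sqrt2>1$ at these points, and $f_j\le0$ there too.

Write $f_j(ag)=\langle w,gv\rangle$. This function is nonpositive on $\cG_0$, while $\langle w,\Psi v\rangle=\int f_j\,dg>0$. Hence $\cG_0$ is not exact at $v$.

\emph{Step 3: fixed weights.} Fixed weights integrate every function of degree at most $r$ exactly. The real functions of degree at most $r/2$ form a space of dimension $\sum_{l\le r/2}(2l+1)^2\ge c\,r^3$. If $|\cG_0|$ were smaller than this dimension, a nonzero $f$ in the space would vanish on $\cG_0$. Then $f^2$ would have degree at most $r$, positive integral and weighted sum zero, a contradiction.
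\end{proof}

\end{document}
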